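# Locating changes in slope: exact error constants with and without undetectable changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the changes in a continuous piecewise-linear mean can be located from $n$ equally spaced observations with independent Gaussian noise of known variance. The number of changes, $m$, is unknown and may grow with $n$. Errors are measured in units of an oracle standard error. Suppose first that every change exceeds a detection threshold. Least squares with a large enough $L_0$ and segment-length penalty then recovers $m$ at a threshold of optimal order, and locates each change to within a bounded number of standard errors, with no logarithmic loss. If the changes are well above the threshold and the sampling grid is fine, the errors are asymptotically standard normal, and as $m\to\infty$ the largest is asymptotic to $\sqrt{2\log m}$. Suppose instead that the signal may also contain changes too small to detect. The smallest simultaneous error attainable for the strong changes is then asymptotic to
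$$\sqrt{2\log m}+\sqrt{2\log m+2\log\log n}.$$
We give a procedure that attains this without knowing $m$, and show that the penalised estimator can be in error by order $\sqrt{\log n}$ with only five changes. The lower bounds that establish optimality of both constants hold for $5\le m\le n^{1-\alpha}$, for any fixed $\alpha>0$.

## 1 Introduction

Many time series are well described by a trend whose slope changes from time to time, and the times of these changes are often the main quantities of interest. Maidstone, Fearnhead and Letchford (2017) estimate them by minimising the residual sum of squares of a continuous piecewise-linear fit, plus a penalty on the number and lengths of the segments. Their algorithm, CPOP, performs this minimisation exactly. They report simulations for signals whose changes are all pronounced, and for random signals in which many changes are too small to find. The ranking of methods differs between the two settings. This paper asks what accuracy is possible in each, and whether the penalised estimator attains it.

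For changes in mean the answer is known. Verzelen et al. (2023) show that a detectable change can be located at the rate that would apply if it were the only one, however many undetectable changes are present. This is possible because the information about a jump lies next to it. A change in slope is located by intersecting two lines, and these lines are estimated from the whole of the adjacent segments. Its accuracy therefore depends on where the other changes are, including any that cannot be seen.

For a change of size $\Delta$, the usual error bound when the number of changes is unknown has order $(\log n/\Delta^2)^{1/3}$. See Baranowski et al. (2019), and for the penalised estimator Fearnhead et al. (2019) and Zheng et al. (2022), who allow $o(\log n)$ changes. When $\Delta\asymp1/n$ this is $n^{2/3}$ up to a logarithm, which matches lower bounds for larger classes of signals (Raimondo, 1998; Yu et al., 2022). Within the continuous piecewise-linear model the rate $n^{1/2}$ is possible. It is classical, together with asymptotic normality, for a fixed and known number of changes (Hinkley, 1969; Feder, 1975), and Chen (2021) explains the gap between the two rates. Further guarantees for the continuous model are given by Kim et al. (2024) for a moving-sum method, and by Fryzlewicz (2026) for a fixed number of changes. We are not aware of earlier results that give exact constants for a growing number of changes in slope, or that determine the effect of undetectable changes on their localisation.

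We obtain both. When every change is detectable, a suitably penalised estimator has errors of the same order as an oracle that is told the segmentation. On a fine grid, and with changes well above the threshold, it also has the oracle's limit law. There is no restriction on the number of changes or on the ratios of the segment lengths. When undetectable changes are allowed, the analogue of the result of Verzelen et al. is false for every estimator. The error for a single change is inflated by $\sqrt{2\log\log n}$, and the largest error over polynomially many changes is doubled.

Section 2 defines the model. Section 3 treats signals whose changes are all detectable, and Section 4 treats arbitrary continuous piecewise-linear signals. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Model Definition

We observe
$$y_t=f_t+\varepsilon_t,\qquad t=0,\ldots,n,$$
where the $\varepsilon_t$ are independent Gaussian variables with mean zero and known variance, scaled to be 1. The mean $f$ is continuous and piecewise linear, with integer changepoints $\tau_1<\cdots<\tau_m$. Set $\tau_0=0$ and $\tau_{m+1}=n$. Segment $k$ has length $s_k=\tau_k-\tau_{k-1}$, and $\Delta_j\ne0$ is the change in slope at $\tau_j$. Define the spacing and the energy of change $j$ by
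$$\ell_j=\min(s_j,s_{j+1}),\qquad E_j=\Delta_j^2\ell_j^3 .$$

An oracle could fit a line to each of the two segments adjacent to $\tau_j$ and intersect them. For long segments its standard error is $v_j$ below. If it uses $\ell_j$ observations on each side, the standard error is $u_j$:
$$v_j=\frac{2}{|\Delta_j|}\sqrt{\frac1{s_j}+\frac1{s_{j+1}}},\qquad u_j=\frac{1}{|\Delta_j|}\sqrt{\frac 8{\ell_j}} .$$
We have $v_j\le u_j\le\sqrt2v_j$, and $u_j=v_j$ for equal segments.

The penalised estimator $\hat\theta$, with changepoints $\hat\tau_1<\cdots<\hat\tau_{\hat m}$, is any minimiser of
$$\sum_{t=0}^n(y_t-\theta_t)^2+\sum_{\text{segments of }\theta}H(\text{length}),\qquad H(s)=\beta+L\log(n/s),\tag{1}$$
over continuous piecewise-linear $\theta$ with integer changepoints. This is the criterion of Maidstone et al. (2017), with time indexed from 0, and with the segment-length penalty that Verzelen et al. (2023) use for changes in mean. Adding $Ls$ to $H(s)$ makes it non-decreasing and leaves the minimiser unchanged, so CPOP applies.

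For a sufficiently large absolute constant $C_0$ we assume
$$L\ge0,\qquad\beta\ge C_0(1+L),\qquad H(s)\ge C_0\log(en/s)\quad(1\le s\le n).\tag{2}$$
This allows $L=C_0$ with constant $\beta$. It also allows the pure $L_0$ penalty, with $L=0$ and $\beta=C_0\log(en)$. Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

## 3 Accuracy when all Changes are Detectable

### 3.1 Finite-Sample Bounds

We assume in this section that
$$E_j\ge\Lambda H(\ell_j),\qquad j=1,\ldots,m.\tag{3}$$

**Theorem 3.1.** *For each $L$ there is a constant $\Lambda_0(L)$ with the following property. If (2) holds, and (3) holds with $\Lambda\ge\Lambda_0(L)$, there is an event $\Omega$ of probability at least $1-Ce^{-c\beta}$ on which $\hat m=m$. Moreover, for all $j$ and $x>0$,*
$$P\big(\Omega\cap\{|\hat\tau_j-\tau_j|>xv_j\}\big)\le Ce^{-cx^2},\qquad E\big(\|\hat\theta-f\|^2\,1_\Omega\big)\le C(m+1).$$

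**Proof:** See Appendix B.1.

The scale $v_j$ is smaller than $(\log n/\Delta_j^2)^{1/3}$ by a factor of order $E_j^{1/6}(\log n)^{1/3}$. The difficulty in the proof is that continuity passes the error in one segment on to all the others. We show that this influence decays geometrically, even though the changepoints are themselves estimated.

### 3.2 Limiting Distribution

A normal limit requires rounding to integer times to be negligible. We measure this by
$$\kappa=\max_j\Delta_j^2(s_j+s_{j+1}).$$
For a bounded signal with equal segments, $\kappa=O(m/n)$.

**Theorem 3.2.** *Consider a sequence of problems satisfying (2) and (3), with $L$ fixed, $\beta\to\infty$, $\Lambda\to\infty$ and $\kappa\to0$. There are constants $\eta_n\to0$ such that, on $\Omega$,*
$$\left|\frac{\hat\tau_j-\tau_j}{v_j}-Z_j\right|\le\eta_nU_j,\qquad j=1,\ldots,m.$$
*Here the $Z_j$ are jointly Gaussian and standard, $Z_i$ and $Z_j$ are independent for $|i-j|\ge2$, and $P(U_j>x)\le Ce^{-cx^2}$. In particular each standardised error is asymptotically standard normal, and if $m\to\infty$,*
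$$\max_j|\hat\tau_j-\tau_j|/v_j=(1+o_P(1))\sqrt{2\log m}.$$

**Proof:** See Appendix B.2.

The proof also shows that the fitted slope changes and segment lengths have uniformly small relative error. Under these conditions, normal confidence intervals can therefore be computed directly from the output of CPOP.

### 3.3 Optimality

Neither the order of the threshold $\log(en/\ell_j)$ nor the constant in Theorem 3.2 can be improved.

**Theorem 3.3.** *(a) If $n/\ell\to\infty$, no test consistently distinguishes $f=0$ from the signals with three changes that all have $\ell_j=\ell$ and $E_j\ge\frac14\log(n/\ell)$.*

*(b) Fix $\alpha,\eta\in(0,1)$, and let $m\to\infty$ with $m\le n^{1-\alpha}$. There are families of signals with $m$ changes, with $\min_jE_j\ge cn^\alpha$, $\kappa\to0$ and $\max_ju_j/v_j\to1$, over which any estimators $\tilde\tau_j$ satisfy*
$$\inf_fP_f\Big(\max_j|\tilde\tau_j-\tau_j|/v_j\le(1-\eta)\sqrt{2\log m}\Big)\to0 .$$

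**Proof:** See Appendix B.3.

## 4 Accuracy in the Presence of Undetectable Changes

We now drop (3). Let $\mathcal F_m$ be the set of all continuous piecewise-linear signals with at most $m$ changes. Fix a sequence $\Lambda_n\to\infty$ with $\Lambda_n\le\log n$, and call a change *strong* if $E_j\ge\Lambda_n\log n$. The other changes are unrestricted.

We say that a set of times $T$ *has accuracy $R$* if, for every strong change $j$, exactly one point of $T$ is at distance less than $\ell_j/2$ from $\tau_j$, and this point is within $Ru_j$ of $\tau_j$. The critical accuracy is
$$R_{n,m}=\sqrt{2\log m}+\sqrt{2\log(m\log n)} .$$

### 4.1 An Optimal Procedure

We use two contrasts, each of the form $\sum_i\psi_iy_{t+i}/\|\psi\|$ and defined when its window lies in $[0,n]$.

- $K(t,r)$, for $r\ge0$, has weights $|i|-(r+1)(r+2)/(2r+3)$ on $|i|\le r+1$. Its mean is zero unless there is a change in $[t-r,t+r]$.
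- $J(t,w)$, for $w\ge2$, has weights $\operatorname{sign}(i)(2w+1-3|i|)$ on $|i|\le w$. It measures the gap at $t$ between lines fitted on either side. Its mean is zero if $f$ is linear on both $[t-w,t]$ and $[t,t+w]$.

Fix $\eta>0$ and proceed as follows.

1. Flag the interval $[t-r,t+r]$ if $|K(t,r)|>3\sqrt{\log n}$.
2. Consider the flagged intervals in order of increasing $r$. Keep an interval if its triple, $[t-3r,t+3r]$, is disjoint from the triples of those already kept. Let $\tilde m$ be the number kept, and stop if this is zero.
3. Set $z=(1+\eta)\sqrt{2\log(\tilde m\log n)}$. Let $W(t)$ be the largest $w\le\min(t,n-t)$ such that $|J(t,w')|\le z$ for all $2\le w'\le w$.
4. From each kept interval report a time that maximises $W$. Call the resulting set $\tilde T$.

The first two steps follow the narrowest-interval idea of Baranowski et al. (2019) and Fryzlewicz (2024). The last two are a form of the method of Lepski (1990). With cumulative sums the cost is $O(n^2\log n)$.

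**Theorem 4.1.** *With probability tending to one, uniformly over $m\ge1$ and $f\in\mathcal F_m$, the set $\tilde T$ has at most $m$ points and has accuracy $(1+2\eta)R_{n,m}$.*

**Proof:** See Appendix B.4.

**Theorem 4.2.** *Fix $\alpha,\eta\in(0,1)$ and let $5\le m\le n^{1-\alpha}$. For any estimator $T$, even one that knows $m$,*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F_m}P_f\big(T\text{ has accuracy }(1-\eta)R_{n,m}\big)<1 .$$
*The limit is zero if $m\to\infty$.*

**Proof:** See Appendix B.5.

For bounded $m\ge5$, the best attainable error for a strong change is therefore
$$(4+o(1))\frac{\sqrt{\log\log n}}{|\Delta_j|\sqrt{\ell_j}} .$$
If $\log m/\log\log n\to\infty$, then $R_{n,m}\sim2\sqrt{2\log m}$, which is twice the value in Section 3.

### 4.2 The Penalised Estimator

The penalised estimator ignores a feature whose contribution to the fit is well below the penalty. Such a feature can still displace a strong change.

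**Theorem 4.3.** *Assume (2), with $L$ fixed, $\beta\to\infty$ and $\beta\le n$. There are signals in $\mathcal F_5$, each with a strong change $\tau_j$, for which every changepoint of $\hat\theta$ is at least $c\sqrt{\log n}\,u_j$ from $\tau_j$, with probability tending to one.*

**Proof:** See Appendix B.6.

## 5 Discussion

Under the conditions of Section 3, exact penalised least squares is optimal both for detecting changes in slope and for locating them. When some changes are undetectable, every method loses accuracy, and the penalised estimator can lose more than is necessary. Standard errors computed from a fitted segmentation are thus justified by the assumption that no change has been missed, and not only by the strength of the change in question.

The results have several limits. We assume Gaussian noise of known variance. The constant $C_0$ is not optimised, so Section 3 does not cover the particular choice $\beta=2\log n$. The exact constant in Section 4 refers to the scale $u_j$, which is set by the shorter adjacent segment. We have not shown that one procedure is optimal in both settings at once, and we have not studied finite-sample performance by simulation. The results also have no bearing on whether minimising (1) is NP-hard, a question raised by Maidstone et al. (2017).

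## Appendix A: Bounds on the Noise

Intervals are sets of integers, $|I|$ is the number of points in $I$, and a subscript $I$ restricts a norm or inner product to $I$. If $g$ is linear and $|I|\ge2$, then
$$\max_{I'}|g|\le C\|g\|_I|I|^{-1/2},\qquad|\text{slope of }g|\le C\|g\|_I|I|^{-3/2},\tag{4}$$
for any interval $I'\supseteq I$ with $|I'|\le10|I|$.

Define
$$N(I)=|I|^{-1/2}\max_{I'\subseteq I}\Big|\sum_{t\in I'}\varepsilon_t\Big|,$$
the maximum being over subintervals. Doob's inequality gives $P(N(I)>x)\le2e^{-x^2/8}$. For $g$ linear on an interval $I'\subseteq I$, summation by parts gives
$$|\langle\varepsilon,g\rangle_{I'}|\le C\,|I|^{1/2}N(I)\max_{I'}|g| .\tag{5}$$

Put $N_k=N([\tau_{k-1}-s_k,\tau_k+s_k]\cap[0,n])$. For $\gamma\in(0,1)$, let $\Omega(\gamma)$ be the event that
$$\langle\varepsilon,g\rangle_I^2\le\gamma H(\min(|I|,n))\|g\|_I^2\quad\text{for all intervals }I\text{ and linear }g,\tag{6}$$
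$$N_i^2\le\gamma\{H(s_k)+\beta|i-k|\}\quad\text{for all }i,k.\tag{7}$$

**Lemma A.1.** *For fixed $\gamma$, if $C_0$ is large enough then $P(\Omega(\gamma))\ge1-Ce^{-c\gamma\beta}$.*

**Proof.** By (2), $H(s)\ge\{\beta+C_0\log(en/s)\}/2$.

Inequality (6) is a multiscale bound of the kind in Dümbgen and Spokoiny (2001). Every interval $I$ lies in an interval $I^*$ with $|I^*|\le4|I|$, taken from a fixed family with $O(n2^{-i})$ members at each scale $2^i$. By (4) and (5), $|\langle\varepsilon,g\rangle_I|\le CN(I^*)\|g\|_I$. So (6) fails with probability at most
$$Ce^{-c\gamma\beta}\sum_{2^i\le 8n}(8n/2^i)^{1-c\gamma C_0}\le Ce^{-c\gamma\beta}.$$
Similarly, (7) fails with probability at most $Ce^{-c\gamma\beta}\sum_k(s_k/n)\sum_ie^{-|i-k|}$, and $\sum_ks_k=n$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

We work on $\Omega=\Omega(\gamma)$, where $\gamma$ is a small absolute constant fixed below. The constant $C_0$ is chosen afterwards, large enough that Lemma A.1 also applies to $\gamma/4$. Until the final paragraph the argument is deterministic, and its constants do not depend on $\gamma$.

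We call the changepoints of $\hat\theta$ *knots*, and write $d=\hat\theta-f$. By (2), $H$ is non-increasing, $sH(s)$ is increasing, and $H(s/2)\le2H(s)$.

**Step 1: every change has a knot nearby.** Suppose that $1\le w\le\ell_j$ and there is no knot in $(\tau_j-w,\tau_j+w)$. We construct a vector $\psi$ centred at $\tau_j$.

If $w<4$, let $\psi=(1,-2,1)$. Otherwise put $q=\lfloor w/4\rfloor$ and
$$\psi_{\tau_j+i}=(1-|i|/q)_+-\tfrac12(1-|i|/(2q))_+ .$$
In both cases $\psi$ is orthogonal to linear functions, and hence to $\hat\theta$. The inner product $\langle f,\psi\rangle$ equals $\Delta_j$ in the first case and $-\Delta_j(2q^2+1)/12$ in the second. Thus $|\langle d,\psi\rangle|\ge c|\Delta_j|w^{3/2}\|\psi\|$, and so
$$\Delta_j^2w^3\le C\|d\|^2_{[\tau_j-w,\tau_j+w]}.\tag{8}$$

Adding the best multiple of $\psi$ to $\hat\theta$ lowers the residual sum of squares by $\langle\varepsilon-d,\psi\rangle^2/\|\psi\|^2$. It creates a bounded number of segments, each of length at least $w/8$. Optimality and (6) therefore give $\Delta_j^2w^3\le CH(w)$.

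Let $\delta=C_1\Lambda^{-1/4}$, and take $\Lambda_0(L)$ large enough that $\delta\le1/10$ and $\delta L\le1$. For $w=\lceil\delta\ell_j\rceil$ we have $\Delta_j^2w^3\ge C_1^4H(\ell_j)/\delta$, whereas $H(w)\le H(\ell_j)/\delta$. For large $C_1$ this contradicts the previous paragraph. Hence a knot $\tau'_j$ nearest to $\tau_j$ satisfies
$$w_j:=|\tau_j'-\tau_j|<\delta\ell_j .$$

Set $\tau_0'=0$, $\tau'_{m+1}=n$, $S'_k=[\tau'_{k-1},\tau'_k]$ and $D_k=\|d\|^2_{S'_k}$. Call $k$ *clean* if $S_k'$ has no interior knot, and *dirty* otherwise.

For dirty $k$, let $X_k$ be the total penalty of the fitted segments in $S'_k$. There are at least two, each of length at most $1.2s_k$, so $X_k\ge\frac32H(s_k)$. For clean $k$, put $X_k=0$. The penalty of a clean $S'_k$ differs from $H(s_k)$ by at most $CL\delta\le C$.

**Step 2: local bounds.** Let $F_k$ be the line that agrees with $f$ on segment $k$. Let $f'$ equal $F_k$ on $(\tau'_{k-1},\tau'_k]$, with time 0 included in the first of these intervals. Then $f'-f=\sum_je_j$, where $e_j$ is supported between $\tau_j$ and $\tau_j'$, is linear there, and is at most $|\Delta_j|w_j$ in size.

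If $w_j\ge1$, then $[\tau_j-w_j,\tau_j+w_j]$ has no interior knot and lies in a single $S'_k$. For that $k$, (8) gives $\Delta_j^2w_j^3\le CD_k$. It follows that, for every $k$,
$$\|F_k-f\|^2_{S'_k}+\|\hat\theta-F_k\|^2_{S'_k}\le CD_k.\tag{9}$$

Define $A_k=N_k$ for clean $k$, and $A_k=\sqrt{\gamma X_k}$ for dirty $k$. By (7), $N_k\le A_k$ in both cases. We have
$$|\langle\varepsilon,\hat\theta-F_k\rangle_{(\tau'_{k-1},\tau'_k]}|\le C\sqrt{D_k}\,A_k .\tag{10}$$
For clean $k$ this follows from (4), (5) and (9). For dirty $k$, apply (6) on each fitted segment, and then use Cauchy–Schwarz and (9).

Next suppose $w_j\ge1$. Let $q_j$ be the smallest of $\lfloor\ell_j/2\rfloor$ and the lengths of the two fitted segments that meet at $\tau_j'$. We claim that
$$\Delta_j^2w_j^2\max(q_j,w_j)\le C(D_j+D_{j+1}).\tag{11}$$
If $q_j\le2w_j$, this is (8). Otherwise take a fixed smooth function $\chi$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$, and set
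$$\varphi(t)=(t-\tau'_j)\,\chi\big((t-\tau'_j)/q_j\big).$$
Write $\nabla^2$ for the central second difference. The function $\varphi$ vanishes at every knot, and at every true change except $\tau_j$. Therefore
$$|\Delta_j|w_j=|\langle\varphi,\nabla^2d\rangle|=|\langle\nabla^2\varphi,d\rangle|\le Cq_j^{-1/2}(D_j+D_{j+1})^{1/2},$$
which proves (11).

We deduce that
$$|\langle\varepsilon,e_j\rangle|\le C(D_j+D_{j+1})^{1/2}(A_j+A_{j+1}).\tag{12}$$
If $q_j=\lfloor\ell_j/2\rfloor$, use (11) and (5), with the interval that defines $N_k$ for the shorter adjacent segment. Otherwise $q_j$ is the length of a fitted segment within a dirty $S'_j$ or $S'_{j+1}$, so $H(q_j)\le X_j+X_{j+1}$. In that case (6) and (11) give
$$\langle\varepsilon,e_j\rangle^2\le C\gamma(D_j+D_{j+1})\frac{w_jH(w_j)}{\max(q_j,w_j)}\le C\gamma(D_j+D_{j+1})H(q_j).$$

**Step 3: replacing a block of the fit by the truth.** Call an index a *cut* if it is clean or is one of $0$ and $m+2$. Put $D_0=D_{m+2}=0$. For cuts $a<b$, define a continuous competitor $\theta'$ as follows:

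- it equals $\hat\theta$ on $[0,\tau'_{a-1}]$ and $[\tau'_b,n]$;
- it equals $f$ on $[\tau_a,\tau_{b-1}]$;
- it is linear on $[\tau'_{a-1},\tau_a]$ and on $[\tau_{b-1},\tau'_b]$.

If $a=0$ or $b=m+2$, the pieces on that side are omitted.

The penalty of $\hat\theta$ exceeds that of $\theta'$ by at least $\frac13\sum_{a<k<b}X_k$, less $C$ for each clean index in $[a,b]$. On the left linking segment, $\theta'-F_a$ is linear and at most $C\sqrt{D_a/s_a}$ in size, by (4) and (9). The same holds on the right. So, by (9), the squared error of $\theta'$ over the modified region is at most $C(D_a+D_b)$.

The difference $\hat\theta-\theta'$ is the sum of the terms in (10) for $a\le k\le b$ and the $e_j$ for $a\le j<b$, less the two linear pieces just described. Those pieces also satisfy the bound (10), by (5). Since $\hat\theta$ is optimal,
$$\frac12\sum_{a<k<b}D_k+\frac13\sum_{a<k<b}X_k\le C(D_a+D_b)+\frac14\sum_{a\le k\le b}D_k+C\gamma\sum_{a<k<b}X_k+CB(a,b),$$
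where
$$B(a,b)=\sum_{a\le k\le b,\ k\text{ clean}}(1+N_k^2).$$
For small $\gamma$ this gives
$$Y(a,b):=\sum_{a<k<b}(D_k+X_k)\le C_2\{D_a+D_b+B(a,b)\}.\tag{13}$$

We now use the hole-filling device of Widman (1971). Start from cuts $a_0<b_0$. Obtain $(a_{i+1},b_{i+1})$ by moving each end outwards to the next cut, with the ends staying at $0$ or $m+2$ once they arrive there. Then
$$D_{a_i}+D_{b_i}\le Y(a_{i+1},b_{i+1})-Y(a_i,b_i).$$
With $\rho=C_2/(1+C_2)$, inequality (13) becomes $Y(a_i,b_i)\le\rho Y(a_{i+1},b_{i+1})+B(a_i,b_i)$. The sequence $Y(a_i,b_i)$ is eventually constant, so
$$Y(a_0,b_0)\le\sum_{i\ge0}\rho^iB(a_i,b_i).\tag{14}$$

**Step 4: no index is dirty.** Suppose some index is dirty. Among the maximal runs of dirty indices, take one with the largest total $X=\sum X_k$. Let $a_0$ and $b_0$ be the cuts on either side of it, and let $k$ be an index in it.

We have $X\ge H(s_k)\ge\beta$, and every dirty run has at most $X/\beta$ indices. Each index $l\in[a_i,b_i]$ is therefore within $(i+1)(1+X/\beta)$ of $k$. By (7), $N_l^2\le3\gamma(i+1)X$. There are at most $2(i+1)$ clean indices in $[a_i,b_i]$, so (14) gives
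$$X\le C(1+\gamma X).$$
This is impossible when $\gamma$ is small and $C_0$ is large. Hence $\hat m=m$ and $\hat\tau_j=\tau'_j$.

**Step 5: error bounds.** Define
$$Q_k=\sum_i\rho^{|i-k|}(1+N_i^2),$$
and note that $Q_{k\pm1}\le Q_k/\rho$. Applying (14) with $(a_0,b_0)=(k-1,k+1)$ bounds $D_k$. As all indices are clean, (11) holds with $q_j=\lfloor\ell_j/2\rfloor$ whenever $w_j\ge1$. We obtain
$$D_k\le CQ_k,\qquad\Delta_j^2\ell_j(\hat\tau_j-\tau_j)^2\le CQ_j.\tag{15}$$

By Jensen's inequality and the tail bound for $N(I)$, $E\exp(cQ_k)\le C$. Both bounds in the theorem follow. ∎

### B.2 Proof of Theorem 3.2

We work on $\Omega$, with $n$ large. Note that $\delta\to0$ and $\min_j\ell_j^2\ge\Lambda/\kappa\to\infty$.

Let $S_k=(\tau_{k-1},\tau_k]$, with time 0 included in $S_1$. Let $\Theta_k$ be the $k$th fitted line, let $P_k$ be the least squares line of $\varepsilon$ on $S_k$, and put $\Theta_k^*=F_k+P_k$. We show that $\Theta_k$ is close to $\Theta_k^*$.

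By (4), (5), (9) and (15), both $\Theta_k-F_k$ and $P_k$ have size at most $C\sqrt{Q_k/s_k}$ within distance $s_k$ of $S_k$. Their slopes are at most $C\sqrt{Q_k/s_k^3}$. By (7),
$$Q_k\le CH(s_k)\le CE_j/\Lambda$$
for each change $j\in\{k-1,k\}$. So the fitted change in slope at $\hat\tau_j$ is $\hat\Delta_j=\Delta_j\{1+O(\Lambda^{-1/2})\}$. The same is true if $\Theta_k$ is replaced by $\Theta^*_k$.

Fix $k$. For $j\in\{k-1,k\}$, let $t_j$ be the integer nearest to the intersection of $\Theta_k^*$ with the neighbouring fitted line on that side. As $\kappa\le1\le Q_k$,
$$|t_j-\tau_j|\le C\sqrt{Q_k/\ell_j}\,/|\Delta_j|\le\delta\ell_j .$$
Let $\Theta_k^\circ$ be the line that meets the neighbouring fitted lines at $t_{k-1}$ and $t_k$. At time $0$ or $n$, let it agree with $\Theta_k^*$ instead. It differs from $\Theta_k^*$ by at most $|\Delta_j|$ at $t_j$, so
$$\|\Theta_k^\circ-\Theta_k^*\|^2_{S_k}\le C\kappa .$$
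Replacing $\Theta_k$ by $\Theta_k^\circ$, with knots at $t_{k-1}$ and $t_k$, gives a continuous competitor $\theta^\circ$. Its penalty is within $CL\delta$ of that of $\hat\theta$.

Now alter both $\hat\theta$ and $\theta^\circ$ so that they switch lines at the true times $\tau_{k-1}$ and $\tau_k$, allowing jumps there. Near $\tau_j$ the alteration is linear on an interval of at most $\delta\ell_j$ points. Both its size and the error of the fit there are at most $C\sqrt{Q_k/\ell_j}$. By (5), it changes the residual sum of squares by at most
$$C\sqrt\delta\,(Q_k+N_j'^2),\qquad N_j'=N([\tau_j-\delta\ell_j,\tau_j+\delta\ell_j]).$$

The two altered fits differ only on $S_k$, where $\Theta_k^*$ is the least squares line of $y$. Optimality and Pythagoras' theorem give
$$\|\Theta_k-\Theta_k^*\|^2_{S_k}\le C\{\kappa+(1+L)\sqrt\delta\}\,(Q_k+N_{k-1}'^2+N_k'^2),\tag{16}$$
where $N'_0=N'_{m+1}=0$. The last factor has a uniformly exponential tail.

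Since $\Theta_j$ and $\Theta_{j+1}$ meet at $\hat\tau_j$,
$$\hat\tau_j-\tau_j=\frac{(\Theta_j-F_j)(\tau_j)-(\Theta_{j+1}-F_{j+1})(\tau_j)}{\hat\Delta_j}.$$
The variable $\{P_j(\tau_j)-P_{j+1}(\tau_j)\}/\Delta_j$ is Gaussian with mean zero and variance $v_j^2\{1+O(1/\ell_j)\}$. Let $Z_j$ be its standardised version, which depends only on the noise in $S_j\cup S_{j+1}$. The representation in the theorem follows from (16) and (4).

Finally, $\max_j|Z_j|/\sqrt{2\log m}\to1$ in probability, by a union bound and the independence of the $Z_j$ with even index. Also $\max_jU_j=O_P(\sqrt{\log m})$. ∎

### B.3 Proof of Theorem 3.3

**(a)** We use the usual mixture argument, as in Chan and Walther (2013). Take at least $n/(3\ell)$ tent functions with disjoint supports, at distance at least $\ell$ from the ends. Each has slope changes $\Delta,-2\Delta,\Delta$ at spacing $\ell$, where $\Delta^2\ell^3=\frac14\log(n/\ell)$. Each has squared norm at most $2\Delta^2\ell^3$. The chi-squared divergence of their uniform mixture from the null is at most $(3\ell/n)(n/\ell)^{1/2}\to0$.

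**(b)** Put $\ell=\lfloor n/(m+1)\rfloor$ and $\Delta=1/\ell$. Start from a signal whose segments have length $\ell$ or $\ell+1$, and whose slopes alternate between $\Delta/2$ and $-\Delta/2$. Put $v=\sqrt{8/\ell}/\Delta$, and take an integer $q$ with
$$2q\sim(1-\eta/2)\sqrt{2\log m}\;v .$$
Then $q/\ell\to0$.

For each $j=2,6,10,\ldots$ below $m$, independently with probability $1/2$, make the following perturbation. Move vertex $j$ horizontally by $4q$. Slide vertices $j-1$ and $j+1$ along their outer lines, through a horizontal distance $-q$.

Up to sign, and up to a factor $1+o(1)$, each of the two inner lines moves by $2q\Delta$ at $\tau_j$ and by $-q\Delta$ at its other end. The squared norm of the perturbation is therefore
$$(1+o(1))\,2\ell q^2\Delta^2=(1+o(1))(4q/v)^2 .$$
The perturbations have disjoint supports, and all the resulting signals have the properties listed in the theorem.

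An estimator with the stated accuracy identifies every perturbation correctly. For each one, the Bayes error is the standard normal tail at $(1+o(1))2q/v$, which is at least $m^{-1+\eta/2}$ for large $n$. There are about $m/4$ independent problems, so the probability of solving all of them tends to zero. ∎

### B.4 Proof of Theorem 4.1

Write $K^\varepsilon$ and $J^\varepsilon$ for the contrasts applied to the noise. We may assume that $|K^\varepsilon|\le3\sqrt{\log n}$ everywhere, since this has probability tending to one. Then every flagged interval contains a change. The kept intervals are disjoint, so $\tilde m\le m$.

**Isolation.** Consider a strong change and drop its index. For $r<\ell$, the mean of $K(\tau,r)$ has size at least $c|\Delta|(r+1)^{3/2}$. So $[\tau-r_0,\tau+r_0]$ is flagged for a deterministic integer $r_0$ with
$$0\le r_0\le C\Lambda_n^{-1/3}\ell .$$
The triple of this interval meets the triple of some kept interval of radius at most $r_0$. That kept interval lies within $7r_0<\ell$ of $\tau$, so the change it contains is $\tau$. Its reported time $\tilde t$ satisfies $|\tilde t-\tau|\le2r_0$.

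Any other kept interval, of radius $r$ say, contains a different change, and its triple excludes $\tau$. Its points are therefore at distance at least $\max(2r,\ell-2r)\ge\ell/2$ from $\tau$. This proves the uniqueness required in the definition of accuracy. It also shows that $\tilde m\ge m^*$, the number of strong changes. We may assume $m^*\ge1$.

**Continuity of the contrast.** Suppose $|t'-t|+|w'-w|\le q$, where $1\le q\le w/4$. The normalised weights of $J(t',w')$ and $J(t,w)$ differ by a function with a bounded number of linear pieces. This function is $O(w^{-1/2})$ within $q$ of the points $t-w$, $t$ and $t+w$, and $O(qw^{-3/2})$ elsewhere. By (5),
$$|J^\varepsilon(t',w')-J^\varepsilon(t,w)|\le\sqrt{q/w}\;U,\tag{17}$$
where $U$ does not depend on $(t',w')$ and $P(U>x)\le Ce^{-cx^2}$.

For small $\zeta>0$, cover $[2,n]$ by $O(\zeta^{-2}\log n)$ ranges of the form $[w,w+\lfloor\zeta^2w\rfloor]$. By (17),
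$$P\Big(\max_w|J^\varepsilon(\tau,w)|>x\Big)\le C\zeta^{-2}\log n\,\Big\{e^{-(1-\sqrt\zeta)^2x^2/2}+e^{-cx^2/\zeta}\Big\}.$$
Take $x=(1+\eta)\sqrt{2\log(m^*\log n)}$, which is at most $z$, and take $\zeta$ small depending on $\eta$. The bound is then $o(1/m^*)$. The mean of $J(\tau,w)$ is zero for $w\le\ell$. Hence, with probability tending to one, every strong change has
$$W(\tilde t)\ge W(\tau)\ge\ell .$$

**Accuracy.** If $r_0=0$ then $\tilde t=\tau$. Otherwise put $w=\ell-2r_0$, so that $|J(\tilde t,w)|\le z$. The window of this contrast lies in $[\tau-\ell,\tau+\ell]$.

The weights $\psi$ of $J$ annihilate $1$, $i$ and $|i|$, and satisfy
$$\sum_i\psi_i\operatorname{sign}(i)=w(w-1),\qquad\|\psi\|^2=w(w-1)(2w+1).$$
With $\xi=\tau-\tilde t$, the signal on the window is $\Delta|i-\xi|/2$ plus a linear function. Also $|i-\xi|-|i|=-\xi\operatorname{sign}(i)$ for $|i|\ge|\xi|$. The signal part of $J(\tilde t,w)$ therefore has size
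$$|\Delta\xi|\sqrt{w/8}\,\{1+O(r_0/\ell)\}=(1+o(1))|\xi|/u .$$

By (17) and a union bound over the strong changes, the noise parts are simultaneously at most $(1+o(1))\sqrt{2\log m}+O_P(1)$. Since $R_{n,m}\to\infty$ and $\tilde m\le m$, we conclude that $|\xi|/u\le(1+\eta+o_P(1))R_{n,m}$ for all strong changes at once. All the bounds are uniform in $f$ and $m$. ∎

### B.5 Proof of Theorem 4.2

**The signals.** Write $R=R_{n,m}$, and put
$$b=\lfloor m/5\rfloor,\qquad B=2\lfloor n/(2b)\rfloor,\qquad\Delta=B^{-3/4},\qquad\mu=(1-\eta/2)R .$$
For large $n$, $B\ge n^\alpha$. Take $b$ consecutive blocks of length $B$. Let $f^0$ have a change of size $\Delta$ at the centre of each block, and no other changes.

Measure time $i$ from the centre of a block, and subtract a linear function so that $f^0=\Delta|i|/2$ there. For an integer $w\in[B^{0.6},B^{0.9}]$, set
$$\xi=\big\lceil\mu\sqrt{8/w}\,/\Delta\big\rceil .$$
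Then $\xi\ge\mu B^{0.3}$ and $\xi/w\to0$. Define a perturbed signal that equals $f^0$ for $|i|\ge w+1$, and on $[-w,w]$ joins the points
$$\big(-w,\ \Delta w/2-\Delta\xi/4\big),\qquad(\xi,\ 0),\qquad\big(w,\ \Delta w/2+\Delta\xi/4\big).$$
It has at most five changes in the block. The change at $\xi$ has size $(1+o(1))\Delta$ and spacing $w-\xi$. It is therefore strong, and $\xi/u=(1+o(1))\mu$.

Let $g$ be the difference between the perturbed signal and $f^0$. Up to sign, and up to a factor $1+o(1)$, each line has moved by $\Delta\xi/2$ at the centre and by $-\Delta\xi/4$ at its far end. Hence
$$\|g\|^2=(1+o(1))\,\Delta^2\xi^2w/8=(1+o(1))\mu^2,\qquad\max|g|\le C\mu/\sqrt w.\tag{18}$$

Choose $M$ scales $w$ with successive ratios at least $(\log n)^4$, where $M$ is of order $\log n/\log\log n$. By (18), the corresponding perturbations $g_1,\ldots,g_M$ satisfy
$$|\langle g_k,g_l\rangle|\le C\mu^2/(\log n)^2,\qquad k\ne l.\tag{19}$$
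Independently in each block, leave $f^0$ unchanged with probability $1/2$, and otherwise add a uniformly chosen $g_k$. The resulting signal is in $\mathcal F_m$.

**Reduction to testing.** Suppose $T$ has accuracy $(1-\eta)R$. The change in an unperturbed block has $\ell\ge B/2$ and $u\le4B^{1/4}$. So $T$ has no point whose distance from that centre is strictly between $4RB^{1/4}$ and $B/4$.

In a perturbed block, $T$ has a point whose distance from the centre is between $c\eta\xi$ and $2\xi$. For large $n$ this lies in the excluded range. Thus $T$ determines exactly which blocks are perturbed.

The blocks are independent, so this has probability at most $(1-p)^b$, where $p$ is the Bayes error for one block.

**The Bayes error.** The calculation is related to that for exact variable selection (Butucea et al., 2018). Let $\mathcal L$ be the likelihood ratio of the uniform mixture of perturbations to the unperturbed signal, and let $E_k$ denote expectation when $g_k$ is present. Then
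$$p=\frac1{2M}\sum_kE_k\min(1,1/\mathcal L).$$

Write $\mu_k=\|g_k\|$ and $Z=\langle\varepsilon,g_k\rangle/\mu_k$. When $g_k$ is present,
$$\mathcal L=\frac1Me^{\mu_kZ+\mu_k^2/2}+\frac1M\sum_{l\ne k}e^{\langle g_l,\,g_k+\varepsilon\rangle-\mu_l^2/2}.$$
Put $x=(1-\eta/4)\sqrt{2\log b}$. The event $-x-1\le Z\le-x$ has probability at least $ce^{-x^2/2}/(1+x)$.

Given $Z$, the $l$th term of the sum has mean $\exp\{r(\mu_k+Z)-r^2/2\}$, where $r=\langle g_k,g_l\rangle/\mu_k$. On the event just described this is at most 2, by (19) and the bound $\mu=O(\sqrt{\log n})$. By Markov's inequality, with conditional probability at least $1/2$,
$$\mathcal L\le4+M^{-1}e^{\mu_k^2/2-\mu_kx}.$$
Therefore
$$p\ge\frac c{1+x}\min_k\min\Big\{e^{-x^2/2},\ Me^{-(\mu_k-x)^2/2}\Big\}.$$

For large $n$,
$$0\le\mu_k-x\le(1-\eta/4)\sqrt{2\log(b\log n)} .$$
With $\vartheta=(1-\eta/4)^2<1$, we also have $M\ge(\log n)^\vartheta$. Both terms in the minimum are thus at least $b^{-\vartheta}$, and
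$$bp\ge\frac{c\,b^{1-\vartheta}}{1+\sqrt{2\log b}} .$$
This is bounded away from zero, and it tends to infinity with $b$. As $(1-p)^b\le e^{-bp}$, both statements follow. ∎

### B.6 Proof of Theorem 4.3

Use the construction of Appendix B.5 with one block, $w=\lfloor n^{0.8}\rfloor$ and $\mu=c_1\sqrt{\log n}$, for a small constant $c_1$. The signal $f=f^0+g$ has a strong change at distance $\xi\sim\mu u$ from the centre, where $u\asymp n^{0.35}$.

We regard the data as $f^0$ observed with noise $\varepsilon+g$. By (4) and (18), for any interval $I$ and linear $h$,
$$\langle g,h\rangle_I^2\le C\mu^2\min(1,w/|I|)\,\|h\|_I^2 .$$
If $|I|\le n^{0.9}$, then $H(|I|)\ge0.1C_0\log n$. If $|I|>n^{0.9}$, the coefficient on the right tends to zero. So for small $c_1$, $g$ satisfies (6) with $\gamma/4$ in place of $\gamma$. Its contribution to the variables $N_1$ and $N_2$ for $f^0$ is $O(\mu\sqrt{w/n})\to0$.

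Hence, on the event $\Omega(\gamma/4)$ for $f^0$, the vector $\varepsilon+g$ satisfies (6) and (7). The signal $f^0$ satisfies (3), because its energy is of order $n^{3/2}$ and $\beta\le n$.

The deterministic part of Appendix B.1 now shows that $\hat\theta$ has exactly one changepoint. By (15), it is within $O_P(n^{1/4})=o_P(\xi)$ of the centre. With probability tending to one, its distance from the strong change of $f$ is therefore at least $\xi/2\ge c\sqrt{\log n}\,u$. ∎
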